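# One Projection: A Shorter Recovery Analysis for Jointly Sparse Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

In jointly sparse blind deconvolution, several signals with one support are observed through one unknown kernel. The QuIR method fits an inverse filter by minimizing the fraction of output energy outside a candidate support. Its main guarantee bounds the inverse, waveform, and row-energy errors in turn, and then deduces exact support recovery. We give a shorter proof that projects the output of the true inverse onto the computed output. The residual of this projection controls the final support directly, without the waveform and energy bounds. Every conclusion is recovered with equal or better constants, and the argument holds for any linear space of outputs. The resulting support condition also covers candidates that miss active rows, which we show the original condition cannot do.

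## 1 Introduction

Blind deconvolution asks for both factors of an observed convolution. In the jointly sparse version, the data are

$$Y=C(g)X+W\in\mathbb C^{N\times L},\tag{1}$$

where $C(g)$ is an invertible circulant matrix and $W$ is noise. The nonzero rows of $X$ form a set $S\subset\mathbb Z_N$ of size $K$, with $1\le K<N$. Scale and circular shift cannot be identified.

QuIR (Anonymous, 2026) first predicts a candidate support $T$. It then selects the filter whose output has the least relative energy outside $T$, and reports the $K$ strongest output rows. We refer to its Propositions 1–4 as Q1–Q4. That paper labels no result a theorem. Its analysis ends in Q4, on waveform and support stability, which rests on Q3, on inverse stability. We take Q3 and Q4 together as its main theorem.

Our proof compares two unit-norm outputs: the computed output $U$ and the output $V$ of the true inverse. Orthogonal projection gives

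$$V=cU+R,\qquad R\perp U.\tag{2}$$

Minimality of $U$ bounds $R$. Since rescaling does not change the order of the row norms, the final support can be read from $cU=V-R$. It is correct whenever $R$ is too small to exchange an active row of $V$ with an inactive one.

**Contributions.** First, we prove Q3 and Q4 at full strength from eq. (2). The support conclusion needs two estimates, one for $R$ and one for a pair of rows. Second, we show that the support condition of Q4 forces $T$ to contain a shift of $S$. Third, we show that the new condition holds for candidates without this property. The results of QuIR that Q3 and Q4 do not use, namely Q1, Q2, and the autocorrelation limit, are proved in Appendix C for completeness.

**Related work.** Searching a subspace of filtered outputs for one with little energy on prescribed rows goes back at least to multichannel autofocus (Morrison et al., 2009), and we adopt that viewpoint. Li et al. (2015) study identifiability under joint sparsity. Ling and Strohmer (2016) and Li et al. (2017) analyze related spectral estimators by perturbation methods. Wang et al. (2026) study a joint-sparsity objective through its large-channel diagonal form, a device we reuse in Appendix B.2. The closest work is QuIR, which contains the only earlier proof of the theorem that we know. The inequality in Q3 is the classical overlap bound of Eckart (1930), also known as a curvature lemma (Vu and Lei, 2012). Comparing one active and one inactive coordinate is standard in hard thresholding; Flokas and Maragos (2016, Theorem 1) obtain the same factor $\sqrt2$ for sparse vectors. We prove both ingredients below and claim neither as new.

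## 2 Recovery in the Output Space

Write $A_n$ for row $n$ of a matrix $A$. Norms are Euclidean or Frobenius, and $\langle A,B\rangle=\operatorname{tr}(A^HB)$.

### 2.1 The computed output

The possible outputs and their off-candidate energy are

$$\mathcal V=\{C(f)Y:f\in\mathbb C^N\},\qquad \rho(A)=\sum_{n\notin T}\|A_n\|^2.$$

Assume $\dim\mathcal V\ge2$, and let $U$ minimize $\rho$ over unit elements of $\mathcal V$. Set

$$\lambda_1=\rho(U),\qquad \lambda_2=\min\{\rho(A):A\in\mathcal V,\ \|A\|=1,\ A\perp U\},\qquad \gamma=\lambda_2-\lambda_1.$$

### 2.2 The reference output

Fix any shift $\tau$, and let $\Pi^\tau$ move row $n$ to row $n+\tau$. The matrix $\Pi^\tau C(g)^{-1}Y$ lies in $\mathcal V$. Dividing it by its norm gives

$$V=X^\star+W^\star,\qquad\|V\|=1,$$

where $X^\star$ is a positive multiple of $\Pi^\tau X$ and $W^\star$ is filtered noise. The row support of $X^\star$ is $S^\star=S+\tau$. Put $\eta=\rho(V)$ and $\nu=\|W^\star\|$. Let $m$ and $\mu$ be the largest and smallest nonzero row norms of $X^\star$.

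Define the *row margin*

$$\Gamma(A)=\min_{i\in S^\star,\ j\notin S^\star}\big(\|A_i\|-\|A_j\|\big).$$

Then $\Gamma(X^\star)=\mu$. If $\Gamma(U)>0$, the $K$ strongest rows of $U$ are exactly $S^\star$.

## 3 Recovery Analysis

We first state the guarantee for outputs, then express it in the notation of QuIR. The last two results describe which candidates the old and new support conditions can cover.

**Stability from one projection.** All errors are controlled by the noise level $\nu$ and the excess leakage $\eta-\lambda_1$.

**Theorem 1** (Output and support stability)**.** *Suppose $\gamma>0$. Put $\varepsilon=\sqrt{(\eta-\lambda_1)/\gamma}$, $\delta=\sqrt2\,\varepsilon+\nu$, and $c=\langle U,V\rangle$. Then, for some $|\alpha|=1$,*

$$1-|c|^2\le\varepsilon^2,\tag{3}$$

$$|c|\,\Gamma(U)\ \ge\ \Gamma(V)-\sqrt2\,\varepsilon\ \ge\ \mu-\sqrt2\,(\varepsilon+\nu),\tag{4}$$

$$\|U-\alpha X^\star\|\le\delta,\qquad \max_n\big|\|U_n\|^2-\|X^\star_n\|^2\big|\le\delta(2m+\delta).\tag{5}$$

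*In particular, the $K$ strongest rows of $U$ are $S^\star$ if $\sqrt2\,\varepsilon<\Gamma(V)$. This holds whenever $2\delta^2<\mu^2$.*

The proof is in Appendix A.1. It uses only that $\mathcal V$ is a subspace containing $V$, so it applies unchanged to two-dimensional convolution and other linear filter families.

**The original guarantee.** Let $\mathcal F$ be the unnormalized discrete Fourier transform (DFT) and $y_\ell$ column $\ell$ of $Y$. Let $P_T$ project orthogonally onto the transforms of vectors supported in $T$. QuIR uses

$$D_\ell=\operatorname{diag}(\mathcal Fy_\ell),\quad D_p=\sum_\ell D_\ell^HD_\ell,\quad B_T=\sum_\ell D_\ell^H(I-P_T)D_\ell,\quad M_T=D_p^{-1/2}B_TD_p^{-1/2}.$$

Let $\widehat z$ be a unit bottom eigenvector of $M_T$, and let $\gamma_T$ be the gap between its two smallest eigenvalues. The estimate is $\widehat X_{\rm full}=\mathcal F^{-1}\operatorname{diag}(D_p^{-1/2}\widehat z)\mathcal FY$. With $h^\star$ the frequency response of $\Pi^\tau C(g)^{-1}$ and $\beta=\|D_p^{1/2}h^\star\|$, put

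$$z^\star=\frac{D_p^{1/2}h^\star}{\beta},\quad \eta_T=(z^\star)^HM_Tz^\star,\quad X_T^\star=\frac{\Pi^\tau X}{\beta},\quad \nu_T=\frac{\|C(g)^{-1}W\|}{\beta}.$$

Let $\widehat e$ and $e^\star$ list the squared row norms of $\widehat X_{\rm full}$ and $X_T^\star$. Write $m_T^2$ and $\Delta_E$ for the largest and smallest nonzero entries of $e^\star$.

**Corollary 1** (Q3 and Q4)**.** *Suppose $D_p\succ0$ and $\gamma_T>0$, and put $\delta_X=\sqrt{2\eta_T/(N\gamma_T)}+\nu_T$. Then, for some $|\alpha|=1$,*

$$1-|\widehat z^Hz^\star|^2\le\frac{\eta_T-\lambda_1(M_T)}{\gamma_T}\le\frac{\eta_T}{\gamma_T},\tag{6}$$

$$\|\widehat X_{\rm full}-\alpha X_T^\star\|\le\delta_X,\qquad\|\widehat e-e^\star\|_\infty\le\delta_X(2m_T+\delta_X),\tag{7}$$

$$2\delta_X(2m_T+\delta_X)<\Delta_E\quad\Longrightarrow\quad\operatorname{TopK}(\widehat e)=S+\tau.\tag{8}$$

*Moreover, the hypothesis in eq. (8) can be weakened to $2\delta_X^2<\Delta_E$.*

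QuIR states eqs. (6)–(8) for the shift that minimizes $\eta_T$. Here the shift is arbitrary. The change of notation is carried out in Appendix A.2.

**Candidates that miss active rows.** Although Q4 allows any candidate, its support condition restricts the candidate strongly.

**Proposition 1** (Scope of the original condition)**.** *In Corollary 1, the hypothesis in eq. (8) implies $S+\tau\subseteq T$.*

For $|T|=K$, eq. (8) therefore applies only when the candidate is already correct up to shift. Theorem 1 avoids this restriction because it retains $\eta-\lambda_1$, which can vanish while $\eta$ is large.

**Proposition 2** (Recovery from partial overlap)**.** *Fix $N,S,T$, and suppose $t\mapsto|(S+t)\cap T|$ has a unique maximizer $\tau$. Let the columns of $C(g)^{-1}Y$ be independent and identically distributed with second-moment matrix $\operatorname{diag}(\mathbf 1_S)+\sigma^2I$, for a fixed $\sigma\ge0$. Almost surely, for all sufficiently large $L$, we have $\gamma>0$ and $\sqrt2\,\varepsilon<\Gamma(V)$. The final support is then $S+\tau$.*

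With independent standard complex Gaussian active coefficients, this includes noiseless data under any invertible kernel. It also includes independent white Gaussian noise of any fixed variance when $|\mathcal Fg|$ is constant. Both propositions are proved in Appendix B.

## 4 Evaluation

**What the proof removes.** Table 1 compares the two routes to exact support recovery. Parseval's identity and the variational description of eigenvalues are needed only to translate Theorem 1 into the notation of Corollary 1.

Table 1: **Steps leading to the support conclusion.**

| Step | QuIR, Appendices C.4–C.5 | This paper |
|---|---|---|
| Angle bound | Expansion in a full eigenbasis | One projection |
| Phase alignment and distance bound | Required | Not used |
| Waveform bound | Required | Not used |
| Uniform bound on row energies | Required | Not used |
| Final comparison | Energies, involving the strongest row | Norms of two rows |

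**An exact example.** Take $N=9$, $S=\{0,1,3\}$, $T=\{0,1,5\}$, and $W=0$, and let the active rows of $X$ form $I_3$. The zero shift of $S$ meets $T$ twice, and every other shift meets it at most once. The diagonal forms in Appendix B.2 give $\lambda_1=\eta=1/3$ and $\lambda_2=2/3$ at $\tau=0$. Thus $\varepsilon=\nu=0$, and Theorem 1 certifies exact waveform and support recovery. The original bound gives $\delta_X^2=2/9$ against $\Delta_E=1/27$, so eq. (8) does not apply.

## 5 Discussion and Conclusion

The support guarantee of QuIR follows from one projection and one comparison of rows. The original proof was already elementary, and the simplification has limits. Eckart's inequality remains because it is itself one of the conclusions. The short deductions of eq. (5) are essentially the original ones, although support recovery no longer depends on them. Like Q3 and Q4, our results do not bound the accuracy of the network that proposes $T$.

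## AI Use Statement

An AI system wrote this paper, including the proofs. No numerical experiments or machine verification were performed.

## A Recovery Stability

### A.1 Proof of Theorem 1

The Hermitian form $q(A)=\rho(A)-\lambda_1\|A\|^2$ is nonnegative on $\mathcal V$ and vanishes at $U$. By Cauchy–Schwarz, adding a multiple of $U$ does not change it. Since $R=V-cU$ is orthogonal to $U$,

$$\gamma\|R\|^2\le q(R)=q(V)=\eta-\lambda_1.$$

Thus $\|R\|\le\varepsilon$, which is eq. (3).

Adding a matrix $E$ changes $\Gamma$ by at most $\max_{i\ne j}(\|E_i\|+\|E_j\|)\le\sqrt2\|E\|$. Applying this to $cU=V-R$ and to $V=X^\star+W^\star$ gives eq. (4). The support claims follow, since $\varepsilon+\nu\le\delta$.

For eq. (5), choose $|\alpha|=1$ with $\alpha c=|c|$. Then $\|U-\alpha V\|^2=2(1-|c|)\le2(1-|c|^2)\le2\varepsilon^2$, so $\|U-\alpha X^\star\|\le\delta$. Hence $\|U_n\|$ and $\|X_n^\star\|$ differ by at most $\delta$ and sum to at most $2m+\delta$. Multiplying these bounds finishes the proof. ∎

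### A.2 Proof of Corollary 1

The map $Jz=\sqrt N\,\mathcal F^{-1}\operatorname{diag}(D_p^{-1/2}z)\mathcal FY$ sends $\mathbb C^N$ onto $\mathcal V$. Parseval's identity gives

$$\|Jz\|=\|z\|,\qquad\rho(Jz)=z^HM_Tz.$$

We may therefore take $U=J\widehat z=\sqrt N\,\widehat X_{\rm full}$, and we have $V=Jz^\star$. By the Rayleigh principle, $\lambda_1$ and $\lambda_2$ are the two smallest eigenvalues of $M_T$. Thus $\eta=\eta_T$, $\gamma=\gamma_T$, and

$$(X^\star,\nu,m,\mu)=\sqrt N\,\big(X_T^\star,\nu_T,m_T,\sqrt{\Delta_E}\big).$$

Since $\lambda_1\ge0$, we have $\delta\le\sqrt N\delta_X$, and eqs. (3) and (5) give eqs. (6) and (7). The hypothesis in eq. (8) implies $2\delta_X^2<\Delta_E$, which implies $2\delta^2<\mu^2$. ∎

## B Inexact Candidates

### B.1 Proof of Proposition 1

Because $0\le\rho(A)\le\|A\|^2$, we have $\gamma\le1$. If some $i\in S^\star$ lies outside $T$, then

$$\mu\le\|X_i^\star\|\le\|V_i\|+\nu\le\sqrt\eta+\nu\le\sqrt N\delta_X.$$

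Hence $\Delta_E\le\delta_X^2$, contrary to the hypothesis in eq. (8). ∎

### B.2 Proof of Proposition 2

Put $Z=C(g)^{-1}Y$ and $\Sigma=ZZ^H/L$, so that $\mathcal V=\{C(d)Z:d\in\mathbb C^N\}$. Row $n$ of $C(d)Z$ has energy $L\,(C(d)\Sigma C(d)^H)_{nn}$. Consequently,

$$\|C(d)Z\|^2=L\,d^HGd,\qquad\rho(C(d)Z)=L\,d^HQd,$$

for Hermitian matrices $G,Q$ depending linearly on $\Sigma$. When $G\succ0$, the numbers $\lambda_1,\lambda_2$ are the two smallest eigenvalues of $G^{-1/2}QG^{-1/2}$, and $\eta=Q_{\tau\tau}/G_{\tau\tau}$.

By the strong law of large numbers, $\Sigma\to\operatorname{diag}(\mathbf 1_S)+\sigma^2I$ almost surely. For diagonal $\Sigma$, the row energy above equals $L\sum_t|d[t]|^2\Sigma_{n-t,n-t}$. Therefore

$$G\to(K+N\sigma^2)I,\qquad Q\to\operatorname{diag}_t\big(K-|(S+t)\cap T|+(N-|T|)\sigma^2\big).$$

The last matrix has its unique smallest diagonal entry at $t=\tau$. By continuity of eigenvalues, $\gamma$ has a positive limit and $\eta-\lambda_1\to0$, so $\varepsilon\to0$. Finally, $\|V_n\|^2=\Sigma_{n-\tau,n-\tau}/\operatorname{tr}\Sigma$ gives

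$$\Gamma(V)\to\frac{\sqrt{1+\sigma^2}-\sigma}{\sqrt{K+N\sigma^2}}>0.$$

Theorem 1 now applies for all large $L$. ∎

## C Decoding, Nullspace, and Representation

Nothing above depends on this appendix. Its arguments are condensed versions of those in QuIR. Write $a_T[t]=|T\cap(T+t)|/|T|$.

### C.1 Support decoding (Q1)

Let $\mathcal A$ be the convex set of even vectors in $[0,1]^N$ with $a[0]=1$. Let $\widehat a$ be the projection of a score $s\in\mathbb R^N$ onto $\mathcal A$, and define the loss $\mathcal L$ by

$$N\mathcal L=\max_{a\in\mathcal A}\{\langle s,a\rangle-\tfrac12\|a\|^2\}+\tfrac12\|a_S\|^2-\langle s,a_S\rangle.$$

Suppose $\widetilde S$ minimizes $\|a_T-\widehat a\|$ to within $\varepsilon_{\rm dec}$ over a family containing $S$. Let $\Delta_{\rm ac}$ be the least value of $\|a_T-a_S\|$ over members that are not shifts of $\pm S$. The claim is that $2\sqrt{2N\mathcal L}+\varepsilon_{\rm dec}<\Delta_{\rm ac}$ forces $\widetilde S$ to be a shift of $\pm S$.

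Completing squares and using the projection inequality $\langle s-\widehat a,a_S-\widehat a\rangle\le0$ gives

$$2N\mathcal L=\|s-a_S\|^2-\|s-\widehat a\|^2\ge\|\widehat a-a_S\|^2.$$

Thus $\|a_{\widetilde S}-a_S\|\le2\|\widehat a-a_S\|+\varepsilon_{\rm dec}<\Delta_{\rm ac}$. ∎

### C.2 Noiseless nullspace (Q2)

If $W=0$, frequency response $h$ produces the output $C(d)X$, where $d=\mathcal F^{-1}(\mathcal Fg\odot h)$. Since $h^HB_Th=N\rho(C(d)X)$, we have $h\in\ker B_T$ exactly when this output vanishes outside $T$.

If $X$ has rank $K$, its active rows are independent. The condition then reads $d[n-i]=0$ for all $n\notin T$ and $i\in S$, or equivalently

$$\operatorname{supp}d\subseteq\{t:S+t\subseteq T\}.$$

When $T$ is a shift of an aperiodic $S$, this set is a single point, so the shifted inverse spans the nullspace. When $|T|=K$ and $T$ is not a shift of $S$, the set is empty, so $\lambda_1(M_T)>0$. ∎

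### C.3 Autocorrelation limit and mass bound

Assume the rows of $\mathcal FY$ are nonzero, and let $\Psi$ be their Gram matrix after each is normalized. The QuIR statistic is $q_1=\mathcal F^{-1}\chi$, where $\chi[r]=N^{-1}\sum_k|\Psi_{k,k-r}|^2$.

Suppose $W=0$ and the active coefficients are independent standard complex Gaussians. The kernel cancels from $|\Psi_{kj}|$, and $XX^H/L\to\operatorname{diag}(\mathbf 1_S)$ almost surely. Hence $\chi\to|\mathcal F\mathbf 1_S|^2/K^2$, so $q_1\to a_S/K$ and $q_1/q_1[0]\to a_S$.

For every $L$, the matrix $\Psi$ has trace $N$ and rank at most $L$. Cauchy–Schwarz on its eigenvalues gives $q_1[0]=\|\Psi\|^2/N^2\ge1/L$. Since $\sum_tq_1[t]=\chi[0]=1$, the total mass of $q_1/q_1[0]$ is at most $L$. It cannot equal $a_S$, whose mass is $K$, when $L<K$. ∎
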